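# The Value of Lookahead: Tight Efficiency Bounds for Future-Block Auctions with Two Builders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethereum sells its blocks one slot at a time, although the proposers of future slots are known in advance and private transactions stay valid for several slots. We determine what this practice can cost when two far-sighted builders compete under complete information. Transactions live at most $\tau$ slots, and with lookahead $c$ each group of $c+1$ consecutive slots is sold in one VCG auction. In our main model, blocks are never full, a winner includes all its valid transactions, and public fees are large enough to keep bids nonnegative. Measured on private fees, the price of anarchy of the backward-induction equilibrium is

$$\Theta\big(4^{\tau/(5(c+1))}\big).$$

The per-slot auction is therefore exponentially inefficient in the worst case, and lookahead divides the exponent. Once $c\ge\tau-2$, we describe the equilibrium exactly. With randomly shifted groups it then loses an $O(1/(c+1))$ fraction of welfare in expectation, and this order is tight for $\tau\ge2$. In a second model, with one-transaction blocks, no public fees and freely chosen block contents, the per-slot auction has price of anarchy $\Omega(\sqrt\tau)$. As a consequence, sequential auctions have unbounded price of anarchy already with two gross-substitutes bidders.

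## 1 Introduction

A block builder earns fees from public transactions, which every builder sees, and from private transactions sent to it alone. A private transaction is confirmed only if its builder wins a slot before it expires. Each auction thus changes what the builders will hold, and bid, in the following slots.

Mao, Zhang, Bojja Venkatakrishnan and Lin [1] observed that proof-of-stake Ethereum lets builders contract with the proposers of future slots. In their Flashback design, one builder offers transactions to the next proposer while its rival follows a fixed rule. They argue that block auctions should be redesigned around future proposers, and they leave longer lookahead and optimal bidding open. Behind their proposal is a basic question. When both builders bid strategically, how much value does the per-slot auction lose, and how much lookahead recovers it?

One might expect the loss to be small. Myopic builders confirm at least half of the optimal value [6]. Two strategic bidders with concave values for identical items reach a $1-1/e$ fraction of the optimum [3]. The unbounded lower bounds of [4, 5] for sequential auctions use at least four bidders. We show that two builders are enough for a very large loss, and we find its exact order.

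All results concern two builders with complete information. Our contributions are:

- **A tight price of anarchy.** Suppose blocks have spare room, winners include all their valid transactions, and public fees keep bids nonnegative. With lifetime $\tau$ and lookahead $c$, the price of anarchy on private fees is $\Theta(4^{k/5})$, where $k=\lceil(\tau-1)/(c+1)\rceil$ (Theorem 6). The lower bound holds for every tie-breaking rule.
- **An exact solution for long lookahead.** In the same model, if $c\ge\tau-2$, the equilibrium maximizes a welfare function whose weights double from one auction to the next (Theorem 7). A random shift of the auction schedule gives expected efficiency at least $1-3/(c+1)$ (Theorem 8).
- **Unbounded loss with full blocks.** With one-transaction blocks, no public fees, nonnegative bids and strategic block contents, the per-slot auction can lose a factor $\Omega(\sqrt\tau)$ (Theorem 9). To our knowledge, this gives the first unbounded price of anarchy for sequential auctions with two submodular bidders (Corollary 10).

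## 2 Background

**Proposer-builder separation.** Each slot has one proposer. Builders assemble blocks and bid for the slot, and the proposer publishes the block with the highest bid. The winner collects the fees in its block and pays the proposer. We call this the *spot auction*.

**Lookahead.** Proposers are assigned for an epoch of 32 slots at a time. Several consecutive proposers can therefore sell their slots together, before the first of these slots begins. We call this a *future-block auction*.

## 3 Model

### 3.1 System Model

**User model.** There are finitely many slots and private transactions. A private transaction $x$ belongs to builder 1 or builder 2 and pays a fee $w_x\ge0$. It is valid in an interval of at most $\tau$ slots. For a set $L$ of transactions, $w(L)$ is their total fee. Both builders know the whole instance. Unlike in [1], order flow does not react to a builder's record.

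**Builder model.** Each slot goes to one builder. Its block includes all of that builder's valid unconfirmed private transactions. This is the default building rule of [1] when blocks have room. A builder maximizes its fees minus its payments over the whole horizon.

**Proposer model.** Proposers run the auction of §4 and publish the winning blocks. Each slot also carries public fees, which either builder can collect. These fees add the same amount to both bids and to the payment, so they affect neither the allocation nor the builders' payoffs. We therefore quote bids net of public fees and allow net bids to be negative. Actual bids are nonnegative when public fees are large enough.

**Reward model.** The welfare $W$ of an allocation of slots is the total fee of the private transactions it confirms. The largest possible welfare is $\mathrm{OPT}$.

Section 6 treats a model with full blocks, free choice of contents and no public fees.

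### 3.2 Problem statement

Let $\mathrm{PoA}(\tau,c)$ be the supremum of $\mathrm{OPT}/W$ over all instances with lifetime at most $\tau$ and all equilibria of the auction with lookahead $c$. We want to determine this quantity for every $\tau$ and $c$.

## 4 Future-Block Auction Design

### 4.1 Window bidding

Put $\ell=c+1$ and divide the slots into consecutive *windows* $J_1,J_2,\dots$ of length $\ell$. We pad the horizon with empty slots where needed. At the start of a window $J$, each builder $i$ bids $b_i(S)$ for every $S\subseteq J$, with $b_i(\emptyset)=0$.

The auction picks a *split* $S$ maximizing $b_1(S)+b_2(J\setminus S)$. Builder 1 gets $S$ and pays $b_2(J)-b_2(J\setminus S)$. Builder 2 gets the rest and pays $b_1(J)-b_1(S)$. This is the VCG auction. For $c=0$ it is the spot auction, modeled as a second-price auction. The way proposers share the revenue plays no role below.

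### 4.2 Equilibrium bids

A *state* $P$ is the set of private transactions not yet confirmed. Expired members of $P$ have no effect. Let $u_i^t(P)$ be builder $i$'s payoff from window $t$ onward, with $u_i^t=0$ after the last window. Suppose the split $S\subseteq J_t$ gives builder $i$ fees $f_i(S)$ and leads to the state $P^S$. Define

$$U_i(S)=f_i(S)+u_i^{t+1}(P^S),\qquad U=U_1+U_2,\qquad M=\max_S U(S).$$

Given the continuation payoffs, the window is a Groves auction. It is weakly dominant to bid $b_1(S)=U_1(S)-U_1(\emptyset)$ and $b_2(J_t\setminus S)=U_2(S)-U_2(J_t)$. An *equilibrium* is the result of using these bids by backward induction, with ties broken arbitrarily. Substituting the bids into the auction rules gives the following.

**Proposition 1.** *In every state, the equilibrium split maximizes $U$, and*

$$u_1^t(P)=M-U_2(\emptyset),\qquad u_2^t(P)=M-U_1(J_t).\tag{1}$$

*In particular, payoffs do not depend on tie-breaking.*

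For $c=0$ this is the recursion of Gale and Stegeman [2]. We write $\sigma^t=u_1^t+u_2^t$ for the joint payoff.

## 5 Analysis

Throughout, let

$$\lambda=4^{1/5}\approx1.3195,\qquad k=\Big\lceil\frac{\tau-1}{\ell}\Big\rceil .$$

A transaction crosses at most $k$ window boundaries.

### 5.1 Builder Rewards

A pending transaction can matter far more than its fee. Suppose builder 1 holds one with fee $w$, and builder 2 is about to win $a$ spot auctions in a row. The transaction raises each of the $a$ prices by $w$. One slot earlier, builder 2 therefore lowers its bid by $aw$, since it would like builder 1 to use the transaction up. If builder 1 wins that earlier slot, it pockets the discount.

Now builder 1 has a reason to keep the transaction pending, and the argument repeats with the opposite sign. Each repetition multiplies the effect by $a$ and takes $a+1$ auctions. The rate $a^{1/(a+1)}$ is largest at $a=4$. The next lemma shows that no other pattern amplifies faster.

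**Lemma 2.** *Let $P$ be any state. Let $x\in P$ be valid in the first slot of window $j$ and have its last valid slot in window $j+h-1$. Then*

$$|\sigma^j(P)-\sigma^j(P\setminus\{x\})|\le5\lambda^h w_x .$$

(Proof in Appendix A)

Lemma 2 alone does not bound the loss, because one lost transaction might cause a larger one to be lost earlier. The next lemma rules this out. Call a transaction *lost* if the equilibrium never confirms it.

**Lemma 3.** *Let $P_1,P_2,\dots$ be the states on an equilibrium path. Let $L$ be a set of lost transactions of one builder, each valid in some slot of window $j$. Then $\sigma^{j+1}(P_{j+1})\le\sigma^{j+1}(P_{j+1}\setminus L)$.*

(Proof in Appendix B)

### 5.2 Equilibrium Analysis

Every loss can now be charged to confirmed transactions.

**Lemma 4.** *In every equilibrium, the total fee of all private transactions is at most $44\lambda^kW$.*

(Proof in Appendix C)

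For the converse, builder 1 receives a stream of tiny transactions. Their amplified effects make builder 2 win four windows out of every five, and this pattern in turn sustains the amplification. A large transaction of builder 1 then expires in the first window.

**Lemma 5.** *If $k\ge31$, there is an instance with $\mathrm{OPT}\ge1$ in which every equilibrium has $W\le37\lambda^{10-k}$.*

(Proof in Appendix D)

**Theorem 6.** *In the model of §3, for all $\tau\ge1$ and $c\ge0$,*

$$4^{k/5-6}\le \mathrm{PoA}(\tau,c)\le44\cdot4^{k/5}.$$

*Proof.* Lemma 4 gives the upper bound. The lower bound is at most 1 when $k\le30$. Otherwise it follows from Lemma 5, since $37\lambda^{10}=592<4^6$. ∎

### 5.3 Long lookahead

When $c\ge\tau-2$, each transaction meets at most two windows, and the game can be solved exactly. Let $D(x)$ be the index of the window containing the last valid slot of $x$.

**Theorem 7.** *If $c\ge\tau-2$, the equilibrium allocations are exactly the maximizers of*

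$$\Phi=\sum_{x\text{ confirmed}}2^{D(x)}w_x .$$

*These equilibria persist if builders may leave transactions out of their blocks.*

(Proof in Appendix E)

The weights distort decisions only near window boundaries. The protocol can therefore limit the damage by placing the boundaries at random.

**Theorem 8.** *Let $c\ge\tau-2$. Shift all windows by a uniformly random offset in $\{0,\dots,c\}$, announced before bidding starts. Then for every instance and every choice of equilibria,*

$$\mathbf E[W]\ge\Big(1-\frac3{c+1}\Big)\mathrm{OPT}.$$

*If $\tau\ge2$, some instance has $\mathbf E[W]=\big(1-\frac1{6(c+1)}\big)\mathrm{OPT}$.*

(Proof in Appendix F)

## 6 Full Blocks and Strategic Inclusion

The instance in Lemma 5 uses negative net bids and the rule that winners include everything. The spot auction remains inefficient without either feature.

In this section a block holds at most one transaction, and there are no public fees. Every slot is assigned by a second-price auction with nonnegative bids. The winner includes any one of its valid unconfirmed transactions, or none. Equilibrium is again defined by backward induction. The winner chooses its block optimally, and each builder bids the positive part of its gain from winning rather than losing.

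**Theorem 9.** *In this model, for all large $\tau$, there is an instance with at most $\tau$ slots whose equilibrium allocation is unique and has $\mathrm{OPT}/W=\Omega(\sqrt\tau)$.*

(Proof in Appendix G)

In this instance builder 2 wins a long opening phase in which builder 1 has almost all the value. If builder 1 takes a slot, builder 2 is left with a tiny backlog. A closing phase of logarithmic length amplifies the backlog into a penalty for both builders. The penalty deters builder 1, and it also makes builder 2 willing to outbid builder 1 afterwards.

The same instance applies to ordinary sequential auctions, in which each bidder has a fixed valuation for sets of items.

**Corollary 10.** *Sequential second-price auctions of $T$ heterogeneous items with two gross-substitutes bidders have price of anarchy $\Omega(\sqrt T)$. This holds in the equilibrium obtained by backward induction with weakly dominant bids.*

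(Proof in Appendix H)

Lookahead also helps when blocks are full, if some slots are set aside.

**Proposition 11.** *Fix any block size. Separate windows of $\ell$ slots by gaps of $\tau-1$ slots in which no private transaction may be included, and shift this schedule uniformly at random. Selling each window by VCG gives $\mathbf E[W]\ge\frac{\ell}{\ell+\tau-1}\mathrm{OPT}$.*

*Proof.* No transaction is valid in two windows. Continuation payoffs thus do not depend on the split, and each window is used optimally. One feasible use is to copy the optimal schedule on the slots of the window. Each slot lies in a window with probability $\ell/(\ell+\tau-1)$. ∎

## 7 Related work

### 7.1 Block auctions

The setting of two builders, expiring private transactions and known future proposers comes from Flashback [1]. That paper compares the rewards of two specified policies. We let both builders optimize, and our window auction differs from its bilateral reservation scheme.

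Gupta, Pai and Resnick [10] study how private order flow centralizes building. Pai and Resnick [11] and Öz et al. [12] study ahead-of-time auctions followed by resale. Öz et al. [13] bound the price of anarchy of builders' choice of region. Our question concerns the links that pending transactions create between auctions.

### 7.2 Sequential auctions

The two-bidder backward induction is due to Gale and Stegeman [2]. For identical items and concave values, Bae et al. [14] stated the efficiency bound $1-1/e$, and Ahunbay and Vetta [3] proved it.

For heterogeneous items, Paes Leme, Syrgkanis and Tardos [4] give unbounded inefficiency with four submodular bidders. Feldman, Lucier and Syrgkanis [5] obtain a bound linear in the minimum of the numbers of bidders and items, using additive and unit-demand bidders. Theorem 9 borrows their idea of final items that reward earlier restraint, and its chain of two-slot transactions resembles the chain of bidders in [5]. In those papers, additional bidders record a deviation. Here the two builders' own transactions must record and amplify it. The resulting price war resembles Abreu's stick-and-carrot punishments [8], but it occurs in the unique equilibrium of a finite game.

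### 7.3 Scheduling

Without incentives, the model of §3 is broadcast scheduling with deadlines, with builders in the role of pages. Myopic bidding is the greedy algorithm, which Kim and Chwa [6] showed to be 2-competitive. The loss in Theorem 6 is therefore caused by strategic foresight. The random offsets in Theorem 8 and Proposition 11 follow the shifting technique of Hochbaum and Maass [9].

## 8 Conclusion

For two builders with spare block space and complete blocks, the worst-case loss is governed by the ratio of transaction lifetime to auction length. It is exponential in this ratio, with base $4^{1/5}$. It becomes small when randomly shifted auctions are long and cover a whole lifetime.

These are worst-case statements under complete information, and the constants in Theorem 6 are too loose to predict losses at current parameters. We do not know whether the exponential lower bound survives when builders may withhold transactions, and we have no matching upper bound for Theorem 9. Private information and more than two builders also remain open.

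## Appendix A. Proof of Lemma 2

By symmetry, let $x$ belong to builder 1. Write $w=w_x$ and $D=j+h-1$. Let $P_j=P$, and let $P_{t+1}$ be the state reached from $P_t$ when builder 2 wins all of window $t$. For $j\le t\le D+1$, define

$$y_t=u_2^t(P_t\setminus\{x\})-u_2^t(P_t),\qquad g_t=w-u_1^t(P_t)+u_1^t(P_t\setminus\{x\}).$$

Since $x$ has expired by window $D+1$, we have $y_{D+1}=0$ and $g_{D+1}=w$.

Fix $t\le D$, and consider how the presence of $x$ changes $(U_1(S),U_2(S))$.

- If $S$ confirms $x$, the change is $(w,0)$. This includes $S=J_t$.
- Otherwise $S=\emptyset$ or $t=D$, and the change is $(w-g_{t+1},-y_{t+1})$.

So $M$ changes by $w-\theta_t(g_{t+1}+y_{t+1})$ for some $\theta_t\in[0,1]$. By (1),

$$y_t=\theta_t(g_{t+1}+y_{t+1}),\qquad g_t=y_t-y_{t+1}.$$

With the convention $y_{D+2}=-w$, this becomes

$$y_t=\theta_t(2y_{t+1}-y_{t+2}).\tag{2}$$

The solution $y_j$ of (2) is affine in each $\theta_t$ separately. Its absolute value is therefore largest when every $\theta_t$ is 0 or 1. In that case, write the sequence $\theta_D,\dots,\theta_j$ as runs of ones of lengths $a_1,\dots,a_r\ge0$, separated by single zeros. Then $\sum_i(a_i+1)=h+1$.

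Starting from consecutive values $(-q,0)$, a run of $a$ ones produces $q,2q,\dots,aq$. A following zero leaves the pair $(aq,0)$. Hence $|y_j|=a_1\cdots a_rw$.

Every integer $a\ge0$ satisfies $a\le\lambda^{a+1}$. One checks this directly for $a\le4$, and then uses $5/4<\lambda$. So $|y_j|\le\lambda^{h+1}w$, and likewise $|y_{j+1}|\le\lambda^hw$. The joint payoff changes by $w-g_j-y_j=w-2y_j+y_{j+1}$. Its absolute value is at most $(1+2\lambda^{h+1}+\lambda^h)w\le5\lambda^hw$. ∎

## Appendix B. Proof of Lemma 3

Let $L$ belong to builder 1. We show by backward induction that for every $t>j$,

$$u_1^t(P_t)=u_1^t(P_t\setminus L),\qquad u_2^t(P_t)\le u_2^t(P_t\setminus L).$$

This is clear after the last window. Let $S^*$ be the equilibrium split of window $t$. Let $d(S)$ be the change in $U(S)$ caused by the presence of $L$, and let $\delta$ be the change in $U_2(\emptyset)$.

A member of $L$ that is valid after window $t$ is valid throughout window $t$. Any nonempty $S$ confirms all such members. So for $S\ne\emptyset$, the set $L$ affects only current fees, and $d(S)\ge0$.

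If $S^*=\emptyset$, the induction hypothesis gives $d(S^*)=\delta\le0$. If $S^*\neq\emptyset$, no member of $L$ is valid after window $t$, since it would otherwise be confirmed. Then $d(S^*)=d(\emptyset)=\delta=0$.

In both cases $S^*$ minimizes $d$, so it also maximizes $U$ in the state $P_t\setminus L$. Thus $M$ changes by $\delta$. By (1), $u_1^t$ does not change. Also $u_2^t$ changes by at most $\delta\le0$, because $L$ can only increase $U_1(J_t)$. ∎

## Appendix C. Proof of Lemma 4

Fix an equilibrium path and a window $j$, with split $S^*$. Let $L_j$ be the set of lost transactions of builder 1 that meet window $j$. Let $P'$ be the state that would follow if builder 1 won the whole window.

We have $U(S^*)\ge U(J_j)$ and $f_1(J_j)\ge f_1(S^*)+w(L_j)$. Together with Lemma 3, these give

$$w(L_j)\le f_2(S^*)+\sigma^{j+1}(P_{j+1}\setminus L_j)-\sigma^{j+1}(P').$$

The states $P_{j+1}\setminus L_j$ and $P'$ differ only in transactions that meet window $j$ and are confirmed in equilibrium. Those with $D(x)=j$ have expired. Applying Lemma 2 to the others, one at a time, gives

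$$w(L_j)\le f_2(S^*)+5\sum_{\substack{x\text{ confirmed, meeting }J_j\\ D(x)>j}}\lambda^{D(x)-j}w_x .$$

Sum over $j$. For each $x$, the exponents $D(x)-j$ are distinct numbers in $\{1,\dots,k\}$. So builder 1's lost fees are at most builder 2's confirmed fees plus $5\frac{\lambda}{\lambda-1}\lambda^kW$. The symmetric bound holds for builder 2. The total of all fees is therefore at most

$$2W+10\frac{\lambda}{\lambda-1}\lambda^kW\le44\lambda^kW.\qquad∎$$

## Appendix D. Proof of Lemma 5

Let $h=k-10\ge21$ and $\mu=5/4$, and let $n$ be large.

**Two sequences.** Write each $t\ge1$ as $t=5b-i$ with $1\le i\le5$, and set $\zeta_t=i(-1/4)^b$. Let $\eta_t=0$ if $5\mid t$, and $\eta_t=\zeta_t$ otherwise. Checking the five values of $i$ gives

$$2\eta_{t+1}-\eta_{t+2}=\zeta_t.\tag{3}$$

Let $\alpha_0=0$ and $\alpha_r=\pm\mu^r$, with the sign chosen so that $\alpha_r\zeta_r>0$ exactly when $5\mid r$. Put $a_r=\alpha_r-\alpha_{r-1}$, so that $0<|a_r|\le2\mu^r$.

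**The instance.** There are $n+k$ windows and three kinds of transactions.

1. For $1\le r\le n$, builder 1 has a *token* $r$. Choose an integer $b_r$ with $r+h\le5b_r\le r+h+9$ and $(-1)^{b_r}a_r>0$. The token is valid throughout windows $r,\dots,D_r$, where $D_r=5b_r-1$. Its fee is $w_r=a_r(-1/4)^{b_r}>0$.
2. Builder 1 has a transaction with fee 1, valid throughout window 1.
3. Let $H=50(\mu/\lambda)^n$. In each window $t>n$ with $5\mid t$, builder 1 has a transaction with fee $H$ valid throughout the window. In every other window $t>n$, builder 2 has a one-slot transaction with fee $H$ in each slot.

Each transaction spans at most $k-1$ windows, and hence at most $\tau$ slots. The choice of $w_r$ gives

$$\eta_{D_r+1}=0,\qquad a_r\eta_{D_r+2}=-w_r.\tag{4}$$

**The equilibrium.** Consider window $t$. Let $s<t$ be the last window in which builder 1 won a slot, with $s=0$ if there is none. The valid unconfirmed tokens are

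$$Q=\{r:\ s<r\le\min(t,n),\ D_r\ge t\}.$$

Put $a=\sum_{r\in Q}a_r$ and $w=\sum_{r\in Q}w_r$. We prove by backward induction that there are constants $A_t,B_t$, independent of $s$, with

$$u_1^t=A_t+w-a(\eta_t-\eta_{t+1}),\qquad u_2^t=B_t-a\eta_t.\tag{5}$$

After the last window $Q$ is empty, so (5) holds.

Assume (5) for $t+1$. By (4), a token with $D_r=t$ would contribute zero to both expressions at $t+1$, so we may keep it in the sums. Let $A',B'$ be the payoffs at window $t+1$ after builder 1 has won a slot in window $t$. Let $\phi$ be the fee of builder 1's non-token transaction in window $t$, or 0 if it has none. Let $\psi(S)$ be the fees of builder 2's transactions in the slots $S$. For $S\ne\emptyset$,

$$U_1(S)=A'+w+\phi,\qquad U_2(S)=B'+\psi(J_t\setminus S),$$

$$U_1(\emptyset)=A'+w-a(\eta_{t+1}-\eta_{t+2}),\qquad U_2(\emptyset)=B'+\psi(J_t)-a\eta_{t+1}.$$

By (3),

$$U(S)-U(\emptyset)=a\zeta_t+\phi-\psi(S).\tag{6}$$

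We claim that (6) is positive if $5\mid t$ and negative otherwise.

- If $t=1$, it equals $-5/4+1<0$.
- If $1<t\le n$, then $\phi=\psi=0$. Here $a$ equals $\alpha_t-\alpha_s$ minus the sum of $a_r$ over the expired tokens with $r>s$. These have $r\le t-h$. Hence
$$|a-\alpha_t|\le\mu^{t-1}+10\mu^{t-h}<\mu^t.$$
So $a\zeta_t$ has the sign of $\alpha_t\zeta_t$, as required.
- If $t>n$, then $|a|\le10\mu^n$ and $|\zeta_t|<5\lambda^{-n}$. So $|a\zeta_t|<H$, and the third kind of transaction determines the sign.

If $5\mid t$, then $\psi=0$ and $M=U(J_t)$. Equation (1) gives $u_1^t=\text{const}+w+a\eta_{t+1}$ and $u_2^t=\text{const}$. This is (5), because $\eta_t=0$.

If $5\nmid t$, then $M=U(\emptyset)$. Equation (1) gives $u_1^t=U_1(\emptyset)$ and $u_2^t=\text{const}-a\zeta_t$. This is (5), because $\eta_t=\zeta_t$ and, by (3), $\eta_t-\eta_{t+1}=\eta_{t+1}-\eta_{t+2}$. The induction is complete.

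**Welfare.** In every equilibrium builder 2 wins all of window 1, so the transaction with fee 1 is lost. The other fees total at most

$$\sum_{r\ge1}2\mu^r\lambda^{-r-h}+k\ell H\le36\lambda^{-h}+k\ell H.$$

Since $\mu<\lambda$, we have $H\to0$ as $n\to\infty$. For large $n$, therefore, $W\le37\lambda^{-h}$, while $\mathrm{OPT}\ge1$. ∎

## Appendix E. Proof of Theorem 7

Consider reachable states, and let "const" denote quantities that depend only on the window. Let $E_t(P)$ be the total fee of the unconfirmed transactions that cross from window $t-1$ into window $t$. Write $M_t(P)$ for the value of $M$ in window $t$.

All these crossing transactions expire in window $t$. The payoffs after window $t$ thus depend only on the split of window $t$. It follows that $U_1(J_t)+U_2(\emptyset)=E_t(P)+\text{const}$. By (1),

$$\sigma^t(P)=2M_t(P)-E_t(P)+\text{const}.$$

Divide the fees confirmed by a split $S$ of window $t$ into $F(S)$, from transactions with $D(x)=t$, and $G(S)$, from those with $D(x)=t+1$. Then $E_{t+1}(P^S)=\text{const}-G(S)$, and so

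$$2^tU(S)=2^tF(S)+2^{t+1}G(S)+2^{t+1}M_{t+1}(P^S)+\text{const}.$$

Maximizing over $S$ gives the Bellman equation for $\Phi$, with value function $2^tM_t$ up to constants. The maximizing splits are the same in the two problems. This proves the first claim.

Now let a builder withhold transactions in window $t$, with all other play unchanged. Withholding one that expires in this window only loses its fee. For crossing transactions, (1) shows that the builder's fees from them plus its continuation payoff equal

$$M_{t+1}(P')-E_{t+1}(P')+\text{const},$$

where $P'$ is the resulting state. Withholding a fee $w$ raises $E_{t+1}$ by $w$ and raises $M_{t+1}$ by at most $w$. So including everything is optimal in every state. ∎

## Appendix F. Proof of Theorem 8

The bound is trivial for $\ell\le3$, so let $\ell\ge4$. Fix an optimal allocation $\mathcal O$, an offset, an equilibrium allocation $\mathcal E$ and a window $t$. Number the slots of the window $1,\dots,\ell$. Define an allocation $\mathcal A$ that agrees with $\mathcal E$ outside the window, and inside it is as follows.

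- Slots $2,\dots,\ell-2$ are assigned as in $\mathcal O$.
- Slot 1 goes to the builder that does not get slot 2.
- Slot $\ell$ is assigned as in $\mathcal E$, and slot $\ell-1$ goes to the other builder.

Suppose $\mathcal E$ confirms $x$ and $D(x)\ne t$. We claim that $\mathcal A$ confirms it too. This is clear unless $\mathcal E$ confirms $x$ inside window $t$, in which case $x$ is valid in slot $\ell$. If its builder has slot $\ell$, we are done. Otherwise $x$ was confirmed earlier in the window. It is then valid in slot $\ell-1$, which $\mathcal A$ gives to its builder.

By Theorem 7, $\Phi(\mathcal E)\ge\Phi(\mathcal A)$. Among transactions with $D(x)=t$, therefore, $\mathcal E$ confirms at least as much value as $\mathcal A$.

Next suppose $\mathcal O$ confirms $x$, and the last valid slot of $x$ is one of $2,\dots,\ell-2$. If $x$ is valid in slot 1, it is valid in slots 1 and 2, and $\mathcal A$ gives one of them to its builder. Otherwise all its valid slots are assigned as in $\mathcal O$. In either case $\mathcal A$ confirms $x$.

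Sum over windows. The equilibrium welfare is at least the total fee of the transactions confirmed by $\mathcal O$ whose last valid slot has position $2,\dots,\ell-2$ in its window. Each transaction has this property with probability $1-3/\ell$.

For tightness, take two consecutive slots. Builder 1 has one transaction with fee 2, valid in both. Builder 2 has a one-slot transaction with fee 3 in each. Then $\mathrm{OPT}=6$. If the two slots share a window, $W=6$. With probability $1/\ell$ a boundary separates them. The unique maximizer of $\Phi$ then gives the first slot to builder 1 and the second to builder 2, so $W=5$. ∎

## Appendix G. Proof of Theorem 9

**A sequence of rewards.** Let $\kappa(0)=0$. For $n\ge1$, let $\kappa(n)$ be the unique solution $z$ of

$$\sum_{i<n}(1+\kappa(i)-z)^+=z.$$

At $z=\kappa(n-1)$ the left side equals $z+1$, so $\kappa$ is strictly increasing. Put $\pi(n,i)=(1+\kappa(i)-\kappa(n))^+$. Then

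$$\sum_{i<n}\pi(n,i)=\kappa(n).\tag{7}$$

We claim that $\kappa(n)\le2\sqrt n$, and argue by induction. Let $z=\kappa(n)$, and assume $z\ge1$, since the other case is clear. Let $n'$ be the least index with $\kappa(n')>z-1$. The terms of (7) with $i<n'$ vanish, and the others are at most 1. So $n\ge n'+z\ge(z-1)^2/4+z\ge z^2/4$.

**The instance.** Fix a large $m$. Let $N=O(\log m)$ be the least odd number with $(4/3)^{N-1}\ge m$. There are $m$ *opening slots* $1,\dots,m$. They are followed by *closing slots* labeled $N,N-1,\dots,0$, in that order. Define

$$\gamma_0=0,\qquad \gamma_j=2^{j-1}-\gamma_{j-1},\qquad e_s=\frac{\kappa(m)-\kappa(m-s)}{\gamma_N}\quad(0\le s\le m),$$

$$p_j=300\,\kappa(m)\,(4/3)^{j-N}\quad(j\ge1),\qquad p_0=p_1/2,\qquad R_j=p_{j+1}-p_j .$$

We have $\gamma_N=(2^N+1)/3$ and $0\le\gamma_j\le2^{j-1}$. The ratio $p_j/2^j$ is nonincreasing in $j$, so

$$2^je_m\le p_j/100\qquad(0\le j\le N).\tag{8}$$

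Let $i_j$ denote builder 2 for even $j$ and builder 1 for odd $j$. The transactions are as follows.

- In opening slot $t$, builder 1 has a one-slot transaction with fee 1.
- In opening slot $t$, builder 2 receives *token* $t$, with fee $p_0+e_t$, valid until the end. It also starts with $N+1$ copies of token 0, with fee $p_0$, valid until the end.
- For $1\le j\le N+1$, builder $i_j$ has a transaction with fee $p_j$, valid in closing slots $j$ and $j-1$. For $j=N+1$ it is valid only in closing slot $N$.
- For $1\le j\le N$, builder $i_{j+1}$ has a one-slot transaction in closing slot $j$, with fee $d_j=2p_j-p_{j+1}=2p_j/3$.

Builder 2 has as many tokens as there are slots, so one always remains for the last slot.

**The closing slots.** Call closing slot $j$ *late* if the transaction with fee $p_{j+1}$ is still unconfirmed, and *early* otherwise. Let $p_0+e$ be the fee of the best unconfirmed token. We claim that, for some constants $A_j,B_j$, the payoffs from slot $j$ onward are:

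| | late | early |
|---|---|---|
| builder $i_j$ | $A_j-\gamma_je$ | $A_j-\gamma_je+R_j+2^je$ |
| builder $i_{j+1}$ | $B_j+\gamma_je+R_j-2^je$ | $B_j+\gamma_je$ |

For $j=0$, builder 2 bids $p_0+e$. Builder 1 bids $p_1$ if the slot is late and 0 if it is early. Since $R_0=p_0=p_1/2$, the table holds with $A_0=B_0=0$.

Let $j\ge1$ and assume the table for $j-1$. The next slot is early exactly when builder $i_j$ includes $p_j$ now. We first find each winner's best block, ignoring the terms that involve token excesses $e$.

- Builder $i_j$ gains $p_j$ by including $p_j$. Any other choice gains $R_{j-1}$ in the next slot, plus at most $p_0$ from a token. A token is available only for even $j$. Since $p_j-R_{j-1}=p_{j-1}$, including $p_j$ is better by at least $p_j/6$.
- Builder $i_{j+1}$ cannot affect whether the next slot is early. It does best with $p_{j+1}$ if the slot is late and with $d_j$ otherwise. Its advantage is again at least $p_j/6$, since $d_j-p_0\ge p_j/6$.

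By (8), the ignored terms change the value of each option by at most $p_j/100$. So these choices are strictly optimal, and no token is used. The bids are then

$$\text{builder }i_j:\quad p_j-(R_{j-1}-2^{j-1}e)=p_{j-1}+2^{j-1}e,$$

$$\text{builder }i_{j+1}:\quad p_{j-1}\pm R_j-2^{j-1}e,$$

with the plus sign when the slot is late. These are positive, by (8) and $p_{j-1}-R_j\ge p_j/6$. So builder $i_j$ wins an early slot by the margin $R_j+2^je$, and builder $i_{j+1}$ wins a late slot by the margin $R_j-2^je$.

Each builder's payoff is its payoff from losing, plus its margin if it wins. By the table for $j-1$, losing pays builder $i_j$ a constant plus $(\gamma_{j-1}-2^{j-1})e=-\gamma_je$. Losing pays builder $i_{j+1}$ a constant plus $\gamma_je$. This proves the table for $j$.

Closing slot $N$ is always late, and $i_N$ is builder 1. Suppose the best token left after the opening is $s$. Up to constants, builders 1 and 2 then receive $-\gamma_Ne_s$ and $-(2^N-\gamma_N)e_s$. Up to constants again, these payoffs are

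$$\kappa(m-s)\quad\text{and}\quad\beta\,\kappa(m-s),\qquad\text{where }\beta=(2^N-\gamma_N)/\gamma_N\ge1.\tag{9}$$

**The opening slots.** Before slot $t$, let $s<t$ be the best unconfirmed token that has already arrived. Put $n=m-s$ and $i=m-t$. We claim that, up to constants depending only on $t$,

$$u_1=\kappa(n),\qquad u_2=\beta\kappa(n)-\sum_{0\le i'\le i}\pi(n,i').\tag{10}$$

For $t=m+1$ this is (9). Assume (10) for $t+1$. After slot $t$, the best token is $s$ if builder 2 wins and includes token $t$. In all other cases it is $t$.

By (7), builder 2's continuation payoff in the first case exceeds that in the second by

$$\beta\kappa(n)-\sum_{i'<i}\pi(n,i')-\beta\kappa(i)+\kappa(i)\ \ge\ (\beta-1)\big(\kappa(n)-\kappa(i)\big)+\pi(n,i)\ \ge\ \pi(n,i).$$

Token $t$ also has the highest fee. So builder 2 includes it upon winning, and bids strictly more than $\pi(n,i)$.

Builder 1 would include its transaction upon winning. Its gain from winning is $1+\kappa(i)-\kappa(n)$, so it bids $\pi(n,i)$. Builder 2 therefore wins and pays $\pi(n,i)$. This proves (10).

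**Welfare.** All choices and all winning margins above are strict, so the equilibrium allocation is unique. Builder 1 loses all $m$ of its opening transactions, whereas $\mathrm{OPT}\ge m$.

The fees $p_j$ and $d_j$ form geometric series with total $O(p_N)$. There are $m+N+1$ tokens, each with fee at most $p_1\le p_N/m$. Thus $W=O(p_N)=O(\sqrt m)$. Taking $m=\lfloor\tau/2\rfloor$ finishes the proof. ∎

## Appendix H. Proof of Corollary 10

Treat the $T=m+N+1$ slots of Appendix G as items. Let $v_i(S)$ be the maximum total fee of a matching of builder $i$'s transactions to slots of $S$ in which they are valid. Such valuations belong to the class OXS and satisfy gross substitutes [7].

It suffices to show that, for every $S$, the inclusion choices found in Appendix G collect exactly $v_i(S)$. The auction with valuations $v_1,v_2$ then has the same backward induction.

Builder 1's opening slots are independent of each other. For builder $i_j$, consider the closing slots $j$ and $j-1$, where $1\le j\le N+1$. Its choices collect $p_j$ if it owns one of them, and $p_j+d_{j-1}$ if it owns both, with $d_0=0$. This is optimal, because $p_j>d_{j-1}$ and, for builder 2, both fees exceed every token.

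What remains is builder 2's opening slots and closing slot 0. Opening slot $t$ can hold no token better than token $t$. This settles the case in which builder 2 does not own closing slot 0.

Otherwise, let $s$ be the last opening slot that builder 2 does not own, with $s=0$ if there is none. Opening slots $s+1,\dots,m$ and closing slot 0 together collect tokens $s,\dots,m$. These are the $m-s+1$ best tokens. Each earlier owned slot $t$ collects token $t$, the best it can hold. So the choices are optimal in this case too. ∎
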